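# How many existential import assumptions do probabilistic syllogisms need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the coherence-based semantics of Pfeifer and Sanfilippo, one existential import assumption per figure validates the traditional syllogisms of Figures I, II, and III. We show how far this result extends. We admit every constraint $p(E|H)>0$ as an import assumption and count how many are needed to make g-coherence agree exactly with traditional consistency. For Figures I–III the known assumption is the weakest single one. Figure IV needs exactly three. A figure with arbitrarily many premises needs zero, one, two, or three, and we determine which. The whole syllogistic on $n\ge3$ terms needs exactly $n$. We then consider connected families of sentences on $n$ terms that are closed under conversion. Each needs exactly $n$ unconditional assumptions. If conditional assumptions are allowed, each still needs $\Omega(n^{3/5})$. This bound is sharp: for a chain of terms, $O(n^{3/5})$ conditional assumptions involving auxiliary events suffice.

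## 1. Motivation and outline.

Pfeifer and Sanfilippo [9], continuing [3, 7, 8], read the four categorical sentences with subject $u$ and predicate $v$ as follows.

| Notation | Sentence | Constraint |
|---|---|---|
| $\mathsf A(u,v)$ | *Every $u$ is $v$* | $p(v\mid u)=1$ |
| $\mathsf E(u,v)$ | *No $u$ is $v$* | $p(v\mid u)=0$ |
| $\mathsf I(u,v)$ | *Some $u$ is $v$* | $p(v\mid u)>0$ |
| $\mathsf O(u,v)$ | *Some $u$ is not $v$* | $p(v\mid u)<1$ |

Coherence permits conditioning on events of probability zero, and as a result even Barbara and the rules of conversion fail. It is proved in [9] that one further premise restores all traditional moods of a given Aristotelian figure. For Figures I, II, and III these premises are, respectively,
$$p(S|S\vee M)>0,\qquad p(S|S\vee P)>0,\qquad p(M|S\vee M)>0. \tag{1}$$
The concluding section of [9] reports preliminary evidence that Figure IV has no such common premise. We have not seen the preliminary work cited there.

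We ask whether (1) can be weakened, and how many assumptions are needed beyond the first three figures. With $n$ terms, one can always assume that each term has positive probability. These $n$ assumptions cannot simply be merged: $p(u\wedge v)>0$ gives existence to both $u$ and $v$, but it also rules out *No $u$ is $v$*. We therefore call a set of assumptions *adequate* if it rules out the traditionally inconsistent sets of sentences and no others.

We describe the sentences under consideration by a directed graph, with an arc from each subject to its predicate. Our main results are the following.

| Graph on $n\ge 3$ terms | Least size of an adequate set |
|---|---|
| Cycle with at least two sources | $0$ |
| Cycle with one source (e.g., Figures I–III) | $1$ |
| Directed cycle, $n$ even | $2$ |
| Directed cycle, $n$ odd (e.g., Figure IV) | $3$ |
| All arcs | $n$ |
| Any connected symmetric graph, unconditional assumptions only | $n$ |
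| Any connected symmetric graph | $\Omega(n^{3/5})$ |
| Symmetric path | $\Theta(n^{3/5})$ |

The lower bounds hold for assumptions about arbitrary events. The upper bounds use only Boolean combinations of the terms, except in the last row, where auxiliary events are used.

Conditional event import is preferred in [9] because it is logically weaker than unconditional import. The last three rows show that conditioning can also reduce the number of assumptions polynomially. They give the largest possible saving among connected symmetric graphs, up to a constant factor. We know of no earlier lower bounds of this kind.

Section 2 recalls the facts we need about coherence and traditional consistency. Section 3 defines adequacy and proves the lemma behind our main lower bounds. Section 4 treats figures with any number of premises. Section 5 translates the problem for symmetric graphs into a colouring problem. Sections 6 and 7 prove the two bounds of order $n^{3/5}$, and Section 8 concludes.

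## 2. Preliminary notions and results.

Let $V$ be a set of $n$ logically independent events, the *terms*. We work in a finite algebra containing all events under discussion, and we identify an event with its set of constituents. The *trace* of a constituent is the set of terms true in it. Every subset of $V$ is a trace.

A set of constraints is *g-coherent* if some coherent assessment satisfies it. An inference is *valid* in the sense of [9] if its premises are g-coherent and cease to be so when the contradictory of the conclusion is added.

**Rankings.** A *ranking* assigns a natural number to each constituent. For a nonempty event $H$, let $\min(H)$ be its set of constituents of least rank. The ranking *satisfies* $p(E|H)>0$ if $E$ meets $\min(H)$, and it satisfies $p(E|H)=0$ otherwise. Each categorical sentence has one of these two forms, with $E=v$ or $E=\bar v$.

The next lemma is the standard description of coherence by zero layers [2]; compare the ranked models of [6].

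**Lemma 1.** *A finite set of constraints of these two forms is g-coherent if and only if some ranking satisfies it.*

*Proof.* An assessment is coherent if and only if it extends to a full conditional probability on the algebra [2, 10]. Given such an extension, assign rank 0 to the constituents of positive probability, rank 1 to those of positive probability given the disjunction of the rest, and so on. Conversely, given a ranking, the uniform distributions on the sets $\min(H)$ form a full conditional probability. ∎

To *put a set $K$ on top* of a ranking is to give rank 0 to the members of $K$ and raise all other ranks by one. Afterwards $\min(H)=H\cap K$ if $H$ meets $K$. Otherwise $\min(H)$ is unchanged.

**Traditional consistency.** A set $\Phi$ of sentences is *consistent* if it is true under some interpretation of the terms by nonempty sets. We identify an individual with the set of terms it falls under, so a model is a family of subsets that covers $V$. Putting the constituents with these traces on top of any ranking satisfies $\Phi$ and gives $p(v)>0$ for every term $v$.

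A set $a\subseteq V$ is *admissible* for $\Phi$ if $u\in a$ implies $v\in a$ whenever $\mathsf A(u,v)\in\Phi$, and $a$ does not contain both terms of an $\mathsf E$-sentence of $\Phi$. A constituent is admissible if its trace is. If a ranking satisfies $\Phi$ and an event $B$ contains all subjects of $\Phi$, then
$$\text{every constituent in }\min(B)\text{ is admissible.} \tag{2}$$
Indeed, such a constituent belongs to $\min(u)$ for each subject $u$ true in it.

Let ${\uparrow}u$ consist of $u$ and all terms reachable from $u$ along $\mathsf A$-sentences. Call $u$ a *root* of $\Phi$ if one of the following holds:

- (a) $\mathsf O(u,v)\in\Phi$ for some $v\in{\uparrow}u$;
- (b) both terms of some $\mathsf E(x,y)\in\Phi$ lie in ${\uparrow}u$, or both lie in ${\uparrow}u\cup{\uparrow}v$ for some $\mathsf I(u,v)\in\Phi$.

Call $\Phi$ *plain* if, for each ordered pair $(u,v)$, some value of $p(v|u)$ satisfies all sentences of $\Phi$ on that pair. Every g-coherent set is plain. Part (i) below is the classical description of inconsistent sets (cf. [11]).

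**Lemma 2.**

(i) *Every inconsistent $\Phi$ has a root.*

(ii) *If $u$ is a root and a ranking satisfies $\Phi$, then $\min(u)$ contains an inadmissible constituent.*

(iii) *If $u$ is a root and $\Phi$ is plain, then two different directed walks along the sentences of $\Phi$ lead from $u$ to the same term. One of them may have length zero.*

*Proof.* (i) If there is no root, the sets ${\uparrow}u$, together with the sets ${\uparrow}u\cup{\uparrow}v$ for $\mathsf I(u,v)\in\Phi$, form a model.

(ii) Choose a member of $\min(u)$ that witnesses the particular sentence in (a) or (b), or any member if no particular sentence is involved. It cannot be admissible.

(iii) In case (a), compare the $\mathsf A$-walk to $v$ with the arc $(u,v)$, which carries no $\mathsf A$. In case (b), there are walks of affirmative sentences from $u$ to $x$ and to $y$. Extend the first by the arc $(x,y)$, which carries no affirmative sentence. ∎

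## 3. Adequacy and existential import.

**Definition 1.** An *import assumption* is a constraint $p(E|H)>0$, where without loss of generality $\emptyset\ne E\subseteq H$. It is *unconditional* if $H$ is the sure event $\Omega$. The events $E$ and $H$ need not be Boolean combinations of terms.

This covers both notions of existential import in [9].

**Definition 2.** A *form* is a directed graph $G$ on $V$ without loops. A sentence is *on $G$* if its subject–predicate pair is an arc. A finite set $\Gamma$ of import assumptions is *adequate* for $G$ if, for every set $\Phi$ of sentences on $G$,
$$\Phi\cup\Gamma\text{ is g-coherent}\iff\Phi\text{ is consistent}.$$
The *import number* $\iota(G)$ is the least size of an adequate set.

With an adequate $\Gamma$ added to the premises, the valid inferences on $G$ are exactly the traditionally valid ones with consistent premises.

**Remark 1.** The set $\{p(v)>0:v\in V\}$ is adequate for every form. Indeed, if a ranking satisfies it together with $\Phi$, the traces of $\min(\Omega)$ form a model of $\Phi$. Hence $\iota(G)\le n$.

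Let $\Gamma=\{p(E_i|H_i)>0:1\le i\le k\}$. A set $K$ of constituents is *stable* if, for every $i$, it meets $E_i$ whenever it meets $H_i$. Unions of stable sets are stable. Putting a stable set on top of a ranking preserves $\Gamma$. The constant ranking satisfies $\Gamma$.

A family $W$ of subsets of $V$, with $\emptyset\in W\ne\{\emptyset\}$, is *barred* if every stable set whose traces all lie in $W$ has only empty traces.

The next lemma attaches an ordering of the assumptions to each barred family. The elimination procedure in its proof is of the kind used in consistency tests for conditional knowledge bases [1, 4].

**Lemma 3.** *Let $\Gamma$ be adequate for $G$, and let $(W_j)_{j\in J}$, $J\neq\emptyset$, be barred families. There are a nonempty set $R\subseteq\{1,\dots,k\}$ and linear orders $<_j$ on $R$ with the following property.*

*For every consistent $\Phi$ on $G$ there is a nonempty $U\subseteq R$ such that, for each $i\in U$, some admissible set lies outside all those $W_j$ for which $i$ is the $<_j$-least element of $U$.*

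*Proof.* Let $Z$ be the largest stable set having only empty traces, and put $R=\{i:H_i\cap Z=\emptyset\}$.

Fix $j$ and start with the set $K$ of all constituents with trace in $W_j$. As long as some unlisted index $i$ has $E_i\cap K=\emptyset$, list $i$ and replace $K$ by $K\setminus H_i$.

Throughout the procedure $Z\subseteq K$, because if $E_i$ misses $Z$ then so does $H_i$. In particular, every listed index is in $R$. The final $K$ is stable, so it equals $Z$, since $W_j$ is barred. Every unlisted $E_i$ therefore meets $Z$. Thus exactly the indices in $R$ are listed.

Let $<_j$ be the order of listing. By construction, a constituent has its trace outside $W_j$ in each of the following cases:

1. it lies in $E_i$, with $i\in R$, and in no $H_l$ with $l<_ji$;
2. its trace is nonempty and it lies in no $H_i$ with $i\in R$.

Since $W_j$ has a nonempty member, case 2 shows that $R\neq\emptyset$.

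Now take a ranking satisfying $\Phi\cup\Gamma$. Let $B$ be the disjunction of all terms and all $H_i$ with $i\in R$. Put $U=\{i\in R:H_i\text{ meets }\min(B)\}$.

If $U\ne\emptyset$, then for each $i\in U$ the event $E_i$ meets $\min(H_i)\subseteq\min(B)$. The trace of a constituent in this intersection is as required, by (2) and case 1.

If $U=\emptyset$, any member of $\min(B)$ has an admissible trace outside every $W_j$, by (2) and case 2. We then take $R$ in place of $U$. ∎

## 4. Figures with any number of premises.

### 4.1. The import number of a figure.

In a sorites with $n$ terms, the $n-1$ premises link the terms in a chain and the conclusion links its ends. Accordingly, a *figure* is an orientation of a cycle of length $n\ge3$. A *source* is a term with no incoming arc. Figures I–III have one source, and Figure IV is the directed cycle $P\to M\to S\to P$.

**Theorem 1.** *Let $G$ be a figure with $n\ge3$ terms. Then*
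$$\iota(G)=\begin{cases}0,&\text{if $G$ has at least two sources},\\ 1,&\text{if $G$ has one source},\\ 2,&\text{if $G$ has no source and $n$ is even},\\ 3,&\text{if $G$ has no source and $n$ is odd}.\end{cases}$$
*These values are attained using Boolean combinations of the terms.*

*Proof.* If $G$ has a source, two different directed walks with the same ends must go around the cycle in opposite directions. Their starting point is then the only source.

*Case (i): at least two sources.* By Lemma 2(i) and (iii), no plain set is inconsistent. So the empty set is adequate.

*Case (ii): one source $s$.* Let $B$ be the disjunction of the terms having an outgoing arc, and assume $p(s|B)>0$. Every consistent set is g-coherent with this assumption. A plain inconsistent set has root $s$. The assumption gives $\min(s)\subseteq\min(B)$, so (2) and Lemma 2(ii) rule that set out. Hence $\iota(G)\le1$.

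Let $t$ be the term with no outgoing arc, and choose an arc $(x,t)$ with $x\ne s$. Put $\mathsf E$ on this arc and $\mathsf A$ on all others. This set is inconsistent, but it is satisfied by a ranking with trace $\{x\}$ at rank 0 and trace $V$ at rank 1. Hence $\iota(G)=1$.

*Case (iii): no source.* Name the terms by residues modulo $n$, with arcs $(j,j+1)$. Define
$$\alpha_j=\{\mathsf E(j,j+1),\ \mathsf I(j+1,j+2)\}\cup\{\mathsf A(l,l+1):l\ne j,j+1\},$$
$$W_j=\{\emptyset\}\cup\big\{\{l,l+1,\dots,j\}:l\ne j+1\big\}.$$
The set $\alpha_j$ is inconsistent, with root $j+1$. The family $W_j$ consists of its admissible sets that omit $j+1$. By (2) and Lemma 2(ii),
$$\text{if a ranking satisfies }\alpha_j,\text{ all traces of }\min(\Omega)\text{ lie in }W_j. \tag{3}$$

Every plain inconsistent set implies some $\alpha_j$. Indeed, alternative (a) in the definition of a root is impossible, since only one arc leaves $u$. In alternative (b), with $\mathsf E(j,j+1)$, the root must be $j+1$. The affirmative walk from it to $j$ then uses all the other arcs, and all but the first of them carry $\mathsf A$.

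*Upper bound.* Properly colour the cycle, using two colours if $n$ is even and three if $n$ is odd. For each colour $c$, assume $p(E_c)>0$, where $E_c$ is the event that the trace lies in no $W_j$ with $j$ of colour $c$. By (3), these assumptions rule out every $\alpha_j$.

Let $\Phi$ be consistent. Its admissible sets form a model, so it suffices to find an admissible constituent in each $E_c$. If $\Phi$ has no $\mathsf E$-sentence, the trace $V$ serves.

Otherwise let $\mathsf E(j,j+1)\in\Phi$. By consistency, this arc carries no $\mathsf A$, and some other arc $(l,l+1)$ carries no $\mathsf A$ either. Thus $\{j\}$ and $\{l\}$ are admissible. They belong only to $W_j$ and $W_l$, respectively. If $j$ and $l$ are adjacent, their colours differ, so one of the two singletons serves for any given $c$. If they are not adjacent, $\{j,l\}$ is admissible and belongs to none of the families.

*Lower bound.* Let $\Gamma$ be adequate and of size $k$. We first show that $W_j$ is barred. Suppose that a stable set has all its traces in $W_j$ and that one of them is nonempty. The set $\alpha_j\setminus\{\mathsf E(j,j+1)\}$ is consistent, so some ranking satisfies it together with $\Gamma$. Putting the stable set on top gives a ranking satisfying $\alpha_j\cup\Gamma$, a contradiction.

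Apply Lemma 3. Consider the set with $\mathsf E$ on $(j,j+1)$ and $(j+1,j+2)$, and $\mathsf A$ on all other arcs. It has the model $\{\{j+1\},V\setminus\{j+1\}\}$. Its admissible sets are $\{j+1\}$ and the members of $W_j$, so all of them lie in $W_j\cup W_{j+1}$. By Lemma 3, the orders $<_j$ and $<_{j+1}$ must differ.

The map $j\mapsto{<_j}$ is therefore a proper colouring of the cycle with at most $k!$ colours. Hence $k\ge2$, and $k\ge3$ when $n$ is odd. ∎

### 4.2. Figures I, II, and III.

Each of these figures has arcs $s\to m$, $m\to t$, and $s\to t$. The triple $(s,m,t)$ is $(S,M,P)$, $(S,P,M)$, and $(M,S,P)$, respectively. In each case (1) reads $p(s|s\vee m)>0$, which is the adequate assumption used in Case (ii).

**Proposition 1.** *Every single import assumption adequate for Figure I, II, or III implies the corresponding assumption in (1).*

*Proof.* Let $p(E|H)>0$ be adequate. Suppose that a ranking satisfies it together with $p(s|s\vee m)=0$, and choose $\omega\in\min(s\vee m)$. Its trace is $\{m\}$ or $\{m,t\}$. Consider the inconsistent sets
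$$\beta=\{\mathsf A(s,m),\mathsf A(s,t),\mathsf E(m,t)\},\qquad\beta'=\{\mathsf A(s,m),\mathsf O(s,t),\mathsf A(m,t)\}.$$

If $\omega\notin H$, then $\{\omega\}$ is stable. Choose $\beta$ if the trace is $\{m\}$, and $\beta'$ otherwise. The first two sentences of the chosen set are consistent, so some ranking satisfies them together with the import assumption. Putting $\omega$ on top satisfies the third sentence as well, contrary to adequacy.

If $\omega\in H$, then $E$ contains a constituent $\omega'$ of rank at most that of $\omega$. Hence $\omega'\notin s$. If its trace is $\{m,t\}$, rank it first and a constituent of trace $\{s,m\}$ second. This satisfies $\beta'$. Otherwise rank it first, followed by constituents of traces $\{m\}$ and $V$ in that order. This satisfies $\beta$. Both rankings satisfy $p(E|H)>0$, again contrary to adequacy. ∎

### 4.3. Figure IV.

By Theorem 1, Figure IV needs three assumptions for adequacy. One might ask only that its six traditional moods become valid, and tolerate additional valid moods. Even then one assumption is too few, as suspected in [9].

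**Proposition 2.** *No single import assumption validates Camenes, Dimaris, and Fresison. Two import assumptions can validate all six traditional moods of Figure IV.*

*Proof.* The premises of these three moods, with the contradictories of their conclusions, are the sets $\alpha_M,\alpha_S,\alpha_P$ above. Suppose that $p(E|H)>0$ validates all three.

The set $\alpha_j$ is satisfied by a ranking with trace $\{j\}$ at rank 0 and trace $V$ at rank 1. If a member of $E$ had its trace in $W_j$, putting it on top would preserve $\alpha_j$ and satisfy the import assumption. The three families $W_j$ contain all proper subsets of $V$, so $E\subseteq S\wedge M\wedge P$.

By validity, some ranking satisfies the import assumption and the premises $\mathsf A(P,M),\mathsf E(M,S)$ of Camenes. Choose $\omega\in\min(M\vee P)$. By (2), its trace is $\{M\}$ or $\{M,P\}$, and every member of $E$ has larger rank. Hence $\omega\notin H$. Now rank $\omega$ first and a member of $E$ second. This satisfies the import assumption, both premises, and $\mathsf I(S,P)$, a contradiction.

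For the second assertion, assume $p(S\wedge\bar P)>0$ and $p(P\vee(M\wedge\bar S))>0$. By (3), these rule out every $\alpha_j$, and hence every inconsistent set. The premises of each mood remain g-coherent, as we see by putting the following traces on top:

- $\{S\}$ and $V$ for Bramantip and Dimaris;
- $\{S\}$ and $\{M,P\}$ for Camenes and Camenop;
- $\{S,M\}$ and $\{P\}$ for Fesapo and Fresison. ∎

**Remark 2.** These two assumptions imply *Some $S$ is not $P$* by themselves. By Theorem 1, a defect of this kind is unavoidable: any two assumptions that validate the six moods exclude some consistent set.

## 5. Forms closed under conversion.

From now on, $G$ is a connected undirected graph on $n\ge3$ terms, and each edge stands for both arcs. We call such a form *connected and symmetric*. An adequate set must in particular validate conversion along each edge.

### 5.1. Import assumptions and priority schemes.

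**Definition 3.** A *scheme with $k$ colours* assigns to each term $v$ a linear order $<_v$ on a common set of $k$ colours. For a nonempty set $U$ of colours, let $c_U(v)$ be the $<_v$-least element of $U$. The scheme is *good* for $G$ if, for every consistent $\Phi$ on $G$, there is a nonempty $U$ such that each colour class of $c_U$ is contained in an admissible set.

**Theorem 2.** *For a connected symmetric form $G$, the number $\iota(G)$ is the least number of colours in a good scheme.*

*Proof.* Let $\Gamma$ be adequate. We claim that $W_v=\{a\subseteq V:v\notin a\}$ is barred for each $v$. Otherwise some stable set $K$ meets a term but misses $v$. By connectedness, there is an edge $xy$ such that $K$ meets $x$ and misses $y$. Putting $K$ on top of the constant ranking satisfies $\Gamma$, $\mathsf E(x,y)$, and $\mathsf I(y,x)$. This contradicts adequacy. Lemma 3 now gives a good scheme with at most $|\Gamma|$ colours.

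Conversely, take a good scheme with $k$ colours. Use as constituents all pairs $(a,U)$, where $a\subseteq V$ is the trace and $U$ is a nonempty set of colours. For each colour $i$, assume $p(E_i|H_i)>0$, where
$$H_i=\{(a,U):i\in U\},\qquad E_i=\{(a,U)\in H_i:c_U^{-1}(i)\subseteq a\}.$$

Suppose that a ranking satisfies these assumptions. Let $U^*$ be the union of the sets $U$ occurring in $\min(\Omega)$. Given a term $v$, put $i=c_{U^*}(v)$. Since $H_i$ meets $\min(\Omega)$, so does $E_i$, say in $(a,U)$. From $i\in U\subseteq U^*$ we get $c_U(v)=i$, and hence $v\in a$. Thus $p(v)>0$ for every $v$, and Remark 1 shows that all inconsistent sets are ruled out.

If $\Phi$ is consistent, choose $U$ as in Definition 3. The set $\{(a,U):a\text{ admissible}\}$ is stable, and its traces form a model of $\Phi$. Putting it on top of the constant ranking satisfies $\Phi$ and all $k$ assumptions. ∎

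Let $T$ be a spanning tree of $G$ and $F$ a set of its edges, called *cuts*. The components of $T-F$ are its *parts*. Two parts are *adjacent* if a cut joins them.

**Lemma 4.** *If a scheme is good for $G$, then for every $F$ there is a nonempty $U$ such that terms in adjacent parts have different colours under $c_U$. If $G=T$, the converse holds.*

*Proof.* Put $\mathsf E$ on the cuts and $\mathsf A$, in both directions, on the other edges of $T$. The parts form a model, and no admissible set meets two adjacent parts. This proves the first assertion.

For the converse, let $\Phi$ be consistent on $T$, and let $F$ consist of the edges carrying an $\mathsf E$-sentence. These edges carry no $\mathsf A$-sentence in either direction. So if a set of terms does not meet two adjacent parts, its closure under the $\mathsf A$-sentences is admissible. ∎

### 5.2. When every term needs an assumption.

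**Theorem 3.** *Let $G$ be a connected symmetric form on $n\ge3$ terms.*

(i) *The least size of an adequate set of unconditional assumptions is $n$.*

(ii) *If $G$ has a spanning tree with $\ell$ leaves, then $\iota(G)\ge\ell+1$. In particular, $\iota(G)=n$ if some term is adjacent to all others.*

*Proof.* (i) Since $W_v$ is barred, the set of all constituents outside $v$ is not stable. Hence some $E_i$ is contained in $v$.

Suppose that one $E_i$ is contained in two terms $u$ and $v$. Cut one edge between them in a spanning tree. The consistent set constructed in Lemma 4 has no admissible set containing both terms. By (2), it is not g-coherent with $p(E_i)>0$, a contradiction. So $n$ assumptions are necessary, and by Remark 1 they suffice.

(ii) We use a Radon-type argument. Let $Y$ consist of the leaves and one inner vertex $z$, and suppose that a good scheme has $k<|Y|$ colours. For $v\in Y$, define $w_v\in\mathbb R^k$ by $w_v(i)=3^{-h}$ when $i$ is the $h$-th colour in $<_v$. There is a nontrivial relation $\sum_{v\in Y}\gamma_vw_v=0$.

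Split $Y$ into $Y^+=\{v:\gamma_v>0\}$ and $Y^-=Y\setminus Y^+$. Cut off the leaves in the class that does not contain $z$. By Lemma 4, there is $U$ such that $c_U(Y^+)$ and $c_U(Y^-)$ are disjoint.

Define $x\in\mathbb R^k$ to be $1$ on $c_U(Y^+)$, $-1$ on the rest of $U$, and $0$ outside $U$. In $\langle w_v,x\rangle$, the summand belonging to $c_U(v)$ outweighs all others together. So this product is positive on $Y^+$ and negative on $Y^-$. Then $\sum\gamma_v\langle w_v,x\rangle>0$, a contradiction. ∎

## 6. A lower bound for all connected symmetric forms.

Fix a good scheme with $k$ colours and a rooted spanning tree $T$. We choose cuts that make many colours unusable.

A *test* is a subtree of $T$ with one distinguished edge, which splits it into two sides. A *system* is a set of edge-disjoint tests. A nonempty set $U$ of colours is *safe* for a system if no colour of $c_U$ occurs on both sides of one of its tests. Lemma 4, with the distinguished edges as cuts, shows that every system has a safe set.

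A union of safe sets is safe. Indeed, two terms that have colour $i$ under the union also have colour $i$ under every subset containing $i$. Hence each system $\mathcal D$ has a largest safe set $U(\mathcal D)$, which can only shrink when tests are added. The same observation gives the following rule.

> (∗) Let $\mathcal D',\mathcal D''\subseteq\mathcal D$, and let $u,v$ lie on opposite sides of a test of $\mathcal D$. If $c_{U(\mathcal D')}(u)=c_{U(\mathcal D'')}(v)=i$, then $i\notin U(\mathcal D)$.

**Lemma 5.** *Let $T'$ be a subtree with at least $2k$ vertices, edge-disjoint from a system $\mathcal D$. Let $\lambda$ be its number of vertices without children in $T'$. Let $g$ be the maximum of $|U(\mathcal D)\setminus U(\mathcal D\cup\mathcal E)|$ over all systems $\mathcal E$ in $T'$. Then $g+\lambda\ge k^{1/3}/3$.*

*Proof.* Partition the vertices of $T'$ into *chains*, that is, maximal downward paths in which every vertex except the lowest has exactly one child. There are at most $2\lambda-1$ chains.

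Order the children of each vertex from left to right. Let $\sigma_1$ be the left-to-right postorder, $\sigma_2$ its reverse, and $\sigma_3$ the right-to-left postorder. Each chain is an interval in each of these orders.

*Step 1: three runs.* For each $j=1,2,3$ separately, start with $\mathcal E=\emptyset$ and visit the vertices in the order $\sigma_j$. Maintain a current segment, which is emptied at the start of each chain. On reaching a vertex $w$, use the colouring given by $U(\mathcal D\cup\mathcal E)$ and proceed as follows.

- If $w$ has the colour of a vertex $u$ in the current segment, add the path from $u$ to $w$ to $\mathcal E$ as a test, with any edge distinguished. *Discard* $w$ and empty the segment.
- Otherwise append $w$ to the segment and record its colour as $f_j(w)$.

The tests of one run are vertex-disjoint, and by (∗) each removes a colour. So run $j$ discards at most $g$ vertices, and its set $L_j$ of removed colours has size at most $g$.

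Delete from the chains all vertices discarded in any run, and call the resulting subpaths *cells*. Their number satisfies $N\le2\lambda+3g$. In each run, a cell $C$ lies within one segment. Thus $f_j$ is injective on $C$. Moreover, on $C$ it is the colouring given by $U(\mathcal D\cup\mathcal E_j(C))$, where $\mathcal E_j(C)$ is the set of tests made before reaching $C$. These tests use only vertices that precede $C$ in $\sigma_j$.

*Step 2: the runs mostly agree.* Call a vertex of a cell *regular* if its three recorded colours coincide. If $f_j(v)<_vf_l(v)$, then $f_j(v)$ had been removed in run $l$, so it belongs to $L_l$. By injectivity, this happens for at most $g$ vertices in each cell and for each of the six ordered pairs $(j,l)$. At least $2k-3g-6gN$ vertices are therefore regular.

*Step 3: two cells share few colours.* Let a cell $C$ precede a cell $C'$ in $\sigma_1$. Let $Q$ be the smallest subtree containing both, made into a test by an edge separating them.

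If $C'$ lies above $C$, put $j=2$. In the order $\sigma_1$, the vertices used by $\mathcal E_1(C)$ come before $C$, and those used by $\mathcal E_2(C')$ come after $C'$. The vertices of $Q$ lie between the first vertex of $C$ and the last vertex of $C'$.

Otherwise $C$ lies to the left of $C'$, and we put $j=3$. The vertices used by $\mathcal E_1(C)$ lie below $C$ or to its left. Those used by $\mathcal E_3(C')$ lie below $C'$ or to its right. The vertices of $Q$ lie in $C\cup C'$ or are ancestors of these cells.

In both cases the three vertex sets are pairwise disjoint, so $\mathcal E_1(C)\cup\mathcal E_j(C')\cup\{Q\}$ is a system in $T'$. By (∗), adding it to $\mathcal D$ removes every colour shared by a regular vertex of $C$ and a regular vertex of $C'$. There are thus at most $g$ such colours.

*Step 4: counting.* By Step 3 and injectivity, at most $gN^2/2$ pairs of regular vertices have the same colour. By Step 2, there are at least $k-3g-6gN$ such pairs, since there are only $k$ colours. Put $x=g+\lambda\ge1$, so that $N\le3x$. Then
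$$k\le3g+6gN+\tfrac12gN^2\le3x+18x^2+\tfrac92x^3\le27x^3.\qquad∎$$

**Theorem 4.** *For all sufficiently large $n$, every connected symmetric form on $n$ terms satisfies*
$$\iota(G)\ge\Big(\frac{n-1}{72}\Big)^{3/5}.$$

*Proof.* Appending unused colours preserves goodness, so by Theorem 2 there is a good scheme with $k=\max\{\iota(G),216\}$ colours. It suffices to prove $n-1\le72k^{5/3}$. We may assume $n-1\ge2k$.

Partition the edges of $T$ into subtrees with between $2k$ and $6k$ edges, as follows. While more than $6k$ edges remain, take a lowest vertex with at least $2k$ edges below it. Each of its branches has at most $2k$ edges, so some of them together have between $2k$ and $4k$ edges. Remove these as one piece. The remainder is the last piece. This gives $m\ge(n-1)/(6k)$ pieces.

Apply Lemma 5 to the pieces successively, each time adding a system that attains the maximum. Let $g_t,\lambda_t$ be the resulting values. No colour is removed twice, so $\sum g_t\le k$.

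A childless vertex of a piece is a leaf of $T$ or the top vertex of another piece. It is childless in only one piece, namely the one containing its parent edge. By Theorem 3(ii), $\sum\lambda_t\le k+m$. Therefore
$$mk^{1/3}/3\le2k+m.$$
As $k\ge216$, this gives $m\le12k^{2/3}$, and hence $n-1\le72k^{5/3}$. ∎

## 7. A matching construction for paths.

We use two known tools. Logarithms are to base 2.

**Conflict resolution** (Komlós and Greenberg [5]). For $2\le s\le n$, there is a sequence $Q_1,\dots,Q_m$ of subsets of an $n$-element set, with $m=O(s+s\log(n/s))$, having the following property. Start with any $s$ elements. At time $t$, if $Q_t$ contains exactly one remaining element, remove that element. Then all $s$ elements are removed by time $m$.

**A tail bound.** Suppose that indicators are revealed successively, and that their conditional probabilities of being 1 are bounded by constants with sum at most $\mu$. Then for $z\ge6\mu$ their sum is at least $z$ with probability at most $\mu^{\lceil z\rceil}/\lceil z\rceil!\le2^{-z}$.

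### 7.1. Blocks, zones, and palettes.

Let $q$ be a large power of 2, and let $G$ be the symmetric path on $n=q^5$ terms. Divide it into consecutive *blocks* of $q^2$ terms. Put $r=\lceil\log\log q\rceil+5$, so that $2^r=O(\log q)$.

For each level $0\le i<r$, divide the path into consecutive *$i$-zones* of $q^3/2^i$ terms. These are unions of blocks, and each division refines the preceding one. Take disjoint palettes $P_i$ of $N_i=256q^3/2^i$ colours. We shall choose maps $\varphi_i:V\to P_i$ that are injective on every $i$-zone.

A block containing no cut will receive a single colour of its own. A term in any other block will try $\varphi_0,\varphi_1,\dots$ in turn, and colours that cause a clash between zones will be withdrawn.

Given a set $F$ of cuts, call a block *open* if it contains both ends of a cut. A pair of open blocks is *$i$-critical* if they lie in different $i$-zones and at most one open block lies strictly between them. A block in such a pair is among the first two or last two open blocks of its zone. Consequently,
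$$\text{at most }4\cdot2^iq^2\text{ blocks occur in $i$-critical pairs,} \tag{4}$$
and each of them has at most two partners to its left.

The *pattern* of $F$ is its set of $(r-1)$-critical pairs. It determines the critical pairs of all levels. By (4), a pattern consists of $O(q^2\log q)$ pairs, so there are only $2^{q^{2+o(1)}}$ patterns.

For a given pattern, define sets $V_i$ and $D_i$ recursively, starting from $V_0=V$. Let $D_i$ consist of the colours in
$$\varphi_i(V_i\cap B)\cap\varphi_i(V_i\cap B')$$
for some $i$-critical pair $B,B'$. Put $V_{i+1}=\{v\in V_i:\varphi_i(v)\in D_i\}$.

**Lemma 6.** *For large $q$, the maps $\varphi_i$ can be chosen so that $|V_r|\le q^{5/2+o(1)}$ for all patterns simultaneously.*

*Proof.* Put
$$\varepsilon_i=\max\{8^{-i}2^{1-2^i},\,q^{-1/2}\},\qquad d_i=4^i\varepsilon_iq^3.$$
Then $\varepsilon_0=1$ and $q^{5/2}\le d_i\le q^{3+o(1)}$. Also $8^i\varepsilon_i^2/16\le\varepsilon_{i+1}$. For the first expression in the maximum this recurrence is an identity, and for the second it follows from $8^iq^{-1/2}\le1$.

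Call a union of $q^2$ blocks a *sample*. There are at most $q^{3q^2}$ samples. We choose the maps successively, maintaining
$$|V_i\cap X|\le\varepsilon_iq^4\quad\text{for every pattern and every sample }X. \tag{5}$$
This holds for $i=0$.

Suppose that $\varphi_0,\dots,\varphi_{i-1}$ are fixed and (5) holds. Then $V_i$ is fixed for each pattern. Choose $\varphi_i$ as a uniformly random injection on each $i$-zone, independently, and reveal its values from left to right. Given the earlier values, a term receives any specified colour with probability at most $2/N_i$.

*The size of $D_i$.* Fix a pattern. By (4) and (5), at most $4\cdot2^i\varepsilon_iq^4$ terms of $V_i$ lie in blocks of $i$-critical pairs. Each repeats a colour used in a left partner of its block with conditional probability at most $4q^2/N_i$. These bounds sum to at most
$$16\cdot2^i\varepsilon_iq^6/N_i=d_i/16.$$
Every colour of $D_i$ produces such a repetition. By the tail bound, $|D_i|>d_i$ has probability at most $2^{-d_i}\le2^{-q^{5/2}}$. Thus, with probability $1-o(1)$, we have $|D_i|\le d_i$ for every pattern.

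*The size of $V_{i+1}$.* Fix a pattern, a set $X$ which is a sample or all of $V$, and a set $D\subseteq P_i$ with $|D|\le d_i$. Each term receives a colour in $D$ with conditional probability at most $2d_i/N_i$, and $12d_i/N_i\le8^i\varepsilon_i/16$. By the tail bound, the number of $v\in V_i\cap X$ with $\varphi_i(v)\in D$ exceeds
$$\max\Big\{\frac{8^i\varepsilon_i}{16}|V_i\cap X|,\ d_i\log^2q\Big\} \tag{6}$$
with probability at most $2^{-d_i\log^2q}$. There are $2^{O(d_i\log q)}$ choices of the pattern, $X$, and $D$. So with probability $1-o(1)$, the bound (6) holds for all of them.

Fix a map $\varphi_i$ with both properties. Taking $D=D_i$ shows that (6) bounds $|V_{i+1}\cap X|$. For a sample $X$, this is at most $\varepsilon_{i+1}q^4$, since $d_i\log^2q\le q^{7/2}$. This proves (5) at the next level.

At each of the last five levels, $2^i\ge\log q$, so $\varepsilon_i=q^{-1/2}$. There (6), with $X=V$, gives
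$$|V_{i+1}|\le\max\{q^{-1/2+o(1)}|V_i|,\ q^{5/2+o(1)}\}.$$
Five applications, starting from $|V_{r-5}|\le q^5$, prove the lemma. ∎

### 7.2. The import number of a path.

**Theorem 5.** *With auxiliary events allowed as in Definition 1, the symmetric path on $n$ terms has import number $\Theta(n^{3/5})$.*

*Proof.* The lower bound is Theorem 4. For the upper bound, first let $n=q^5$, and take the maps of Lemma 6. Take the sets $Q_1,\dots,Q_m$ of Komlós and Greenberg for $s=\lceil q^{13/5}\rceil$. For large $q$, we have $|V_r|\le s$ and $m=o(q^3)$.

Use one colour for each block, the palettes $P_i$, and $m$ spare colours numbered $1,\dots,m$. The total is at most $q^3+512q^3+o(q^3)$. A term $v$ orders the colours as follows:

1. the colour of its block;
2. $\varphi_0(v),\dots,\varphi_{r-1}(v)$;
3. the spare colours $t$ with $v\in Q_t$, in increasing order;
4. all remaining colours, in any order.

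Given cuts $F$, form the sets $D_i$ and $V_i$ from their pattern. Run the conflict resolution procedure on an $s$-element set containing $V_r$. Let $U$ consist of the colours of the blocks that are not open, the sets $P_i\setminus D_i$, and the spare colours $t$ at which an element is removed.

We check the condition of Lemma 4. A block that is not open lies within one part, and all its terms take its block colour.

A term of $V_r$ in an open block takes the spare colour given by its removal time. Indeed, it cannot belong to $Q_t$ at an earlier successful time $t$, since it was then still present. So these terms have distinct colours.

Every other term lies in an open block and in $V_i\setminus V_{i+1}$ for some $i<r$, and it takes the colour $\varphi_i(v)\notin D_i$. Suppose that two such terms in adjacent parts have the same colour in $P_i$. By injectivity, they lie in different $i$-zones. Exactly one cut lies between them, so at most one open block lies strictly between their blocks. Their blocks are therefore $i$-critical, and their colour belongs to $D_i$, a contradiction.

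The scheme is thus good, and Theorem 2 gives $\iota(G)=O(q^3)$. A good scheme restricts to a good scheme on every subpath. For general $n$, we may therefore round up to the next fifth power of a power of 2, which changes $n$ by a factor of at most 32. ∎

**Remark 3.** By the proof of Theorem 2, these $O(n^{3/5})$ assumptions imply $p(v)>0$ for all $n$ terms, while excluding no consistent set of sentences on the path. By Theorem 3(i), fewer than $n$ unconditional assumptions cannot do this, even with auxiliary events.

## 8. Concluding remarks.

The assumptions of [9] for Figures I–III are the weakest adequate single assumptions, and one assumption continues to suffice for every longer figure with a source. Directed cycles need two or three, according to parity, and the whole syllogistic needs one per term. Among connected symmetric forms, conditioning can lower the number from $n$ to order $n^{3/5}$, and no further.

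The construction for paths is probabilistic and uses events outside the algebra of the terms. We do not know whether the same order can be attained with Boolean combinations of the terms alone. Theorem 4 applies under that restriction as well.

## References

[1] R. Booth, J. B. Paris, A note on the rational closure of knowledge bases with both positive and negative knowledge, *Journal of Logic, Language and Information* 7 (1998) 165–190.

[2] G. Coletti, R. Scozzafava, *Probabilistic Logic in a Coherent Setting*, Kluwer, 2002.

[3] A. Gilio, N. Pfeifer, G. Sanfilippo, Transitivity in coherence-based probability logic, *Journal of Applied Logic* 14 (2016) 46–64.

[4] M. Goldszmidt, J. Pearl, On the consistency of defeasible databases, *Artificial Intelligence* 52 (1991) 121–149.

[5] J. Komlós, A. G. Greenberg, An asymptotically fast nonadaptive algorithm for conflict resolution in multiple-access channels, *IEEE Transactions on Information Theory* 31 (1985) 302–306.

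[6] D. Lehmann, M. Magidor, What does a conditional knowledge base entail?, *Artificial Intelligence* 55 (1992) 1–60.

[7] N. Pfeifer, G. Sanfilippo, Probabilistic semantics for categorical syllogisms of Figure II, in: *Scalable Uncertainty Management (SUM 2018)*, Springer, 2018.

[8] N. Pfeifer, G. Sanfilippo, Probability propagation in selected Aristotelian syllogisms, in: *ECSQARU 2019*, Springer, 2019.

[9] N. Pfeifer, G. Sanfilippo, Probability propagation rules for Aristotelian syllogisms, *Annals of Pure and Applied Logic* 175 (2024) 103340; arXiv:2008.10338.

[10] E. Regazzini, Finitely additive conditional probabilities, *Rendiconti del Seminario Matematico e Fisico di Milano* 55 (1985) 69–89.

[11] T. J. Smiley, What is a syllogism?, *Journal of Philosophical Logic* 2 (1973) 136–154.
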